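\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\bar{\rho}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Trace-norm formulas for the Holevo quantity\\ and the geometry of channel outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We express the Holevo quantity of a finite ensemble exactly through the trace norm of a random linear combination of its states with independent Cauchy coefficients. The formula extends to all generalized ensembles in a separable Hilbert space.

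We deduce that the probabilities of an ensemble and the trace distances between mixtures of its states determine the Holevo quantity up to an absolute additive constant. More precisely, the Holevo quantity differs by at most $7$ nats from the mean trace norm of a random harmonic series of deviations from the average state. No restriction on the dimension, the energy or the number of states is needed.

It follows that an affine $L$-Lipschitz map between convex sets of states transforms an ensemble with Holevo quantity $\chi$ into one with Holevo quantity at most $L(\chi+13)$, even if the map does not extend to a positive map. We also obtain a two-sided estimate of the Holevo capacity in terms of the metric of the output set, a reverse data processing inequality with an additive term, and a continuity bound in terms of the input Holevo quantity.
\end{abstract}

\section{Introduction and preliminaries}

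The classical information that a measurement can extract from an ensemble $\{p_i,\rho_i\}$ of quantum states is limited by the Holevo quantity \cite{H73}
$$
\chi(\{p_i,\rho_i\})\doteq\sum_i p_iH(\rho_i\|\av),\qquad \av=\sum_ip_i\rho_i,
$$
where $H(\cdot\|\cdot)$ is the quantum relative entropy. Its supremum over the output ensembles of a channel $\Phi$ is the Holevo capacity $C_\chi(\Phi)$.

A number of papers estimate $\chi$ through the geometry of the ensemble \cite{Aud,BH,FMRZ,Sh1,Sh2}. Audenaert \cite{Aud} proved that
\begin{equation}\label{aud}
\chi(\{p_i,\rho_i\})\leq \upsilon\, S(\{p_i\}),\qquad \upsilon=\tfrac12\max_{i,j}\|\rho_i-\rho_j\|_1,
\end{equation}
where $S$ is the Shannon entropy. Shirokov \cite{Sh1} used distances to a reference state, and refined the resulting bounds in \cite{Sh2}. He showed in particular that
\begin{equation}\label{shir}
C_\chi(\Phi)\leq r_\Phi\log d_B+g(r_\Phi),
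\end{equation}
where $r_\Phi$ is the Chebyshev radius of the output set, $d_B$ is the output dimension and $g(x)=(1+x)\log(1+x)-x\log x$.

These bounds are accurate for extremal ensembles and channels, but their error in a given case can be arbitrarily large. For instance, if the output set is the convex hull of all normalized projectors of rank $d_B/2$, then $C_\chi(\Phi)=\log2$, while the right hand side of (\ref{shir}) exceeds $\frac12\log d_B$ (cf.\ \cite[Example 8]{Sh1}). The bounds also contain a size parameter that is not metric, such as the dimension or the energy. This raises the question whether some metric characteristic gives the Holevo quantity accurately for \emph{every} ensemble.

We show that one does. The starting point is the identity
\begin{equation}\label{exact}
\chi(\{p_i,\rho_i\})=\frac{\pi}{2}\,\E\left[\,\Big\|\sum_i c_ip_i\rho_i\Big\|_1-\Big|\sum_ic_ip_i\Big|\,\right],
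\end{equation}
valid for any finite ensemble, where the $c_i$ are independent standard Cauchy variables (Theorem \ref{t1}). From its version for generalized ensembles we derive our main estimate
\begin{equation}\label{intro}
\left|\,\chi(\mu)-\E\Big\|\sum_{k\geq1}\frac{\theta_k}{k}(\xi_k-\av)\Big\|_1\right|\leq 7,
\end{equation}
where the $\xi_k$ are independent samples from the ensemble $\mu$ and the $\theta_k$ are independent random signs (Theorem \ref{t2}). It holds whenever one of the two terms is finite. Each partial sum in (\ref{intro}) is a multiple of the difference of two mixtures of states of the ensemble. So the second term depends only on the probabilities and on the trace distance in the convex hull of the ensemble.

As a result, the Holevo quantity obeys a data processing inequality, up to an additive constant, under affine maps of which only a Lipschitz constant is known (Theorem \ref{t3}). In Section 3 we apply this to channels. For example, if the output sets of two finite-dimensional channels are isometric as metric spaces, then their Holevo capacities differ by at most $13$. The numerical constants are not optimized, but some additive term is unavoidable (Example \ref{e2}).

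The closest earlier result is Frenkel's formula \cite{Fr}. In the form given in \cite[Corollary 2.3]{HT} it states that, for states of a finite-dimensional system,
\begin{equation}\label{frenkel}
H(\rho\|\sigma)=\int_1^\infty\left(\frac{\Tr[\rho-\gamma\sigma]_+}{\gamma}+\frac{\Tr[\sigma-\gamma\rho]_+}{\gamma^2}\right)d\gamma ,
\end{equation}
where $[X]_\pm$ denote the positive and negative parts of $X$. It also expresses $\chi$ through trace norms, and we use it in one half of Theorem \ref{t2}. However, the operators $\rho_i-\gamma\av$ have arbitrarily large negative trace, so their norms are not distances between states. In (\ref{exact}) the trace of the random operator is a standard Cauchy variable whatever the ensemble is. This allows us to remove the trace at a bounded cost.

The other borrowed ideas come from probability theory. The exact averaging over Cauchy variables in Lemma \ref{lloyd} is the method of Lloyd \cite{Ll} from the theory of disordered systems. Proposition \ref{p1} uses the LePage series for stable laws, and the comparison of this series with one having deterministic weights goes back to Marcus and Pisier \cite{MP} (see also \cite[Ch.5]{LT}). In the commutative case, a link between $1$-stable laws and entropy appears in the integrability criterion for $1$-stable processes \cite[Ch.11]{ST} and in entropy sketching \cite{CC}.

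\medskip

All Hilbert spaces are separable and all logarithms are natural. We write $\St(\Hs)$ for the set of states on $\Hs$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. The von Neumann entropy is $H(\rho)=\Tr\,\eta(\rho)$, where $\eta(x)=-x\log x$, and $h_2$ is the binary entropy. The function $g(x)=(1+x)h_2(x/(1+x))$ is increasing and $g(1)=2\log2$.

A \emph{generalized ensemble} is a Borel probability measure $\mu$ on $\St(\Hs)$ \cite{HSCI}. Its average state, its Holevo quantity and its \emph{metric divergence} with respect to a state $\sigma$ \cite{Sh1} are
$$
\av=\int\rho\,\mu(d\rho),\quad \chi(\mu)=\int H(\rho\|\av)\,\mu(d\rho),\quad D(\mu|\sigma)=\tfrac12\int\|\rho-\sigma\|_1\,\mu(d\rho).
$$
The image of $\mu$ under a map $T$ is denoted by $T(\mu)$.

To pass to infinite dimensions, we fix finite rank projectors $P_m$ increasing to $I$ and use the channels
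$$
\Pi_m(X)=P_mXP_m\oplus\Tr(I-P_m)X
$$
with finite-dimensional outputs. The channel $\Pi_m$ is the composition of $\Pi_{m+1}$ with another channel, and $\Pi_m(X)\to X\oplus0$ in the trace norm. Since the relative entropy is monotone and lower semicontinuous \cite{OP}, the monotone convergence theorem gives
\begin{equation}\label{approx}
\|\Pi_m(X)\|_1\uparrow\|X\|_1,\qquad \chi(\Pi_m(\mu))\uparrow\chi(\mu)
\end{equation}
for any Hermitian trace-class $X$ and any $\mu$.

Throughout, $\theta_1,\theta_2,\dots$ are independent uniform signs. We will use Kahane's contraction principle \cite[Theorem 4.4]{LT}: for vectors $v_1,\dots,v_N$ in a normed space and real numbers $|a_k|\leq b_k$,
\begin{equation}\label{kahane}
\E\Big\|\sum_k\theta_ka_kv_k\Big\|\leq\E\Big\|\sum_k\theta_kb_kv_k\Big\|.
\end{equation}

\section{Formulas and estimates for the Holevo quantity}

\subsection{Discrete ensembles}

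Let $c_1,c_2,\dots$ be independent random variables with the density $1/(\pi(1+x^2))$.

\begin{theorem}\label{t1}
Identity (\ref{exact}) holds for any ensemble $\{p_i,\rho_i\}$ of $n<\infty$ states in $\St(\Hs)$. Equivalently,
\begin{equation}\label{cond}
S(\{p_i\})-\chi(\{p_i,\rho_i\})=\frac{\pi}{2}\,\E\left[\,\sum_i p_i|c_i|-\Big\|\sum_ic_ip_i\rho_i\Big\|_1\right].
\end{equation}
\end{theorem}

\begin{remark}
The expressions in square brackets in (\ref{exact}) and (\ref{cond}) are nonnegative. Their individual terms have infinite means.
\end{remark}

\begin{lemma}\label{lloyd}
Let $A_1,\dots,A_n$ be positive semidefinite matrices, $A=\sum_jA_j$ and $Z=\sum_jc_jA_j$. Then for any $s>0$
$$
\E\log\det(I+Z^2/s^2)=2\log\det(I+A/s).
$$
\end{lemma}

\begin{proof}
Consider the polynomial $P(w_1,\dots,w_n)=\det(I-\ii s^{-1}\sum_jw_jA_j)$. If $\mathrm{Im}\,w_j\geq0$ for all $j$, then the Hermitian part of the matrix under the determinant is at least $I$. All its singular values are then at least $1$, so $|P|\geq1$.

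The Poisson formula for the half-plane gives $\E\log|c_1-w|=\log|\ii-w|$ when $\mathrm{Im}\,w<0$. Hence $\E\log|Q(c_1)|=\log|Q(\ii)|$ for any polynomial $Q$ without zeros in the closed upper half-plane. Applying this to the variables of $P$ one at a time, we obtain
$$
\E\log|P(c_1,\dots,c_n)|=\log|P(\ii,\dots,\ii)|=\log\det(I+A/s).
$$
It remains to note that $|P(c_1,\dots,c_n)|^2=\det(I+Z^2/s^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Assume first that $\dim\Hs<\infty$. For $M>0$ let
$$
\varphi_M(x)=\frac1\pi\int_0^M\log(1+x^2/s^2)\,ds .
$$
Then $\varphi_M(0)=0$ and $\varphi_M'(x)=\frac2\pi\arctan(M/x)$ for $x\neq0$. So $\varphi_M$ is $1$-Lipschitz, and $\varphi_M(x)\to|x|$ as $M\to\infty$. For $a\geq0$ we have
$$
\int_0^M\log(1+a/s)\,ds=a(1+\log M)+\eta(a)+o(1),\qquad M\to\infty.
$$
Thus, in the notation of Lemma \ref{lloyd}, Tonelli's theorem gives
\begin{equation}\label{trunc}
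\frac\pi2\,\E\,\Tr\,\varphi_M(Z)=(1+\log M)\Tr A+\Tr\,\eta(A)+o(1).
\end{equation}

Put $A_j=p_j\rho_j$ and $F_M=\sum_j\Tr\,\varphi_M(c_jA_j)-\Tr\,\varphi_M(Z)$. Apply (\ref{trunc}) to the whole family and to each $A_j$ separately. The terms with $1+\log M$ cancel, and we get
\begin{equation}\label{limit}
\lim_{M\to\infty}\frac\pi2\,\E F_M=\sum_j\Tr\,\eta(p_j\rho_j)-H(\av)=S(\{p_j\})-\chi(\{p_j,\rho_j\}).
\end{equation}

To take the limit under the expectation, let $m$ be an index at which $|c_j|$ is largest. The ordered eigenvalues of Hermitian matrices satisfy $\sum_k|\lambda_k(X)-\lambda_k(Y)|\leq\|X-Y\|_1$ \cite[Ch.III]{Bh}. Hence
$$
|\Tr\,\varphi_M(Z)-\Tr\,\varphi_M(c_mA_m)|\leq\sum_{j\neq m}p_j|c_j|,
$$
and so $|F_M|\leq2\max_{j\neq m}|c_j|$. This majorant is integrable, since the probability that two of the $|c_j|$ exceed $t$ is $O(t^{-2})$. By dominated convergence, (\ref{limit}) implies (\ref{cond}).

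For $\dim\Hs=1$ equality (\ref{cond}) reads
\begin{equation}\label{shannon}
S(\{p_i\})=\frac\pi2\,\E\left[\,\sum_ip_i|c_i|-\Big|\sum_ic_ip_i\Big|\,\right].
\end{equation}
This shows that (\ref{exact}) and (\ref{cond}) are equivalent. If $\dim\Hs=\infty$, apply (\ref{exact}) to the ensembles $\{p_i,\Pi_m(\rho_i)\}$ and use (\ref{approx}) and monotone convergence.
\end{proof}

Theorem \ref{t1} gives the Holevo quantity an exact meaning for a single copy of the system. Consider the following game. A label $i$ is drawn with probability $p_i$, and a player receives a system in the state $\rho_i$. The stakes $c_1,\dots,c_n$ are drawn independently of $i$ and announced. The player must guess the sign of $c_i$, and pays $\pi|c_i|$ for a wrong guess.

\begin{corollary}\label{game}
For a finite ensemble, the minimal expected payment in this game is $S(\{p_i\})-\chi(\{p_i,\rho_i\})$. Without access to the system it is $S(\{p_i\})$.
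\end{corollary}

\begin{proof}
For given stakes, a strategy is a measurement $\{\frac12(I\pm U)\}$ with $-I\leq U\leq I$. Its mean payment is $\frac\pi2\left[\sum_ip_i|c_i|-\Tr\,U\sum_ic_ip_i\rho_i\right]$. Minimizing over all such $U$ and averaging gives (\ref{cond}). Minimizing over scalar $U$ gives (\ref{shannon}).
\end{proof}

\begin{remark}
Suppose the player performs a fixed measurement before the stakes are announced. By the commutative case of Corollary \ref{game}, the saving is then the Shannon mutual information between the label and the outcome. So the Holevo bound says that it does no harm to postpone the measurement.

Bound (\ref{aud}) is also immediate. Write $\sum_ic_ip_i\rho_i=a_+\omega_+-a_-\omega_-$, where $a_\pm=\sum_{\pm c_i>0}p_i|c_i|$ and $\omega_\pm$ are mixtures of the states $\rho_i$. The bracket in (\ref{exact}) is at most $\min\{a_+,a_-\}\|\omega_+-\omega_-\|_1$, while the bracket in (\ref{shannon}) equals $2\min\{a_+,a_-\}$.
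\end{remark}

\subsection{Generalized ensembles}

Let $\xi_1,\xi_2,\dots$ be independent random states with distribution $\mu$, and let $\Gamma_1<\Gamma_2<\dots$ be the points of a Poisson process of unit rate on $(0,\infty)$. The sequences $(\xi_k)$, $(\Gamma_k)$ and $(\theta_k)$ are independent of each other. Put
$$
Z=\sum_{k\geq1}\frac{\theta_k}{\Gamma_k}\,\xi_k,\qquad z=\sum_{k\geq1}\frac{\theta_k}{\Gamma_k}.
$$
Almost surely $\sum_k\Gamma_k^{-2}<\infty$. Given $(\Gamma_k)$ and $(\xi_k)$, the partial sums therefore form $L_2$-bounded martingales in a Hilbert space. So both series converge almost surely, the first one in the norm $\|\cdot\|_2$. We set $\|Z\|_1=+\infty$ if $Z$ is not trace-class.

\begin{proposition}\label{p1}
For any generalized ensemble $\mu$ we have $\|Z\|_1\geq|z|$ almost surely, and
\begin{equation}\label{gen}
\chi(\mu)=\E\left[\,\|Z\|_1-|z|\,\right],
\end{equation}
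where both sides may be equal to $+\infty$.
\end{proposition}

\begin{proof}
Let first $\mu=\{p_j,\rho_j\}$ consist of finitely many distinct states. Then $Z=\sum_jy_j\rho_j$ and $z=\sum_jy_j$, where $y_j$ is the sum of $\theta_k/\Gamma_k$ over the $k$ with $\xi_k=\rho_j$. The corresponding sets of points $\Gamma_k$ are independent Poisson processes with rates $p_j$. So the $y_j$ are independent, and
$$
\E e^{\ii ty_j}=\exp\Big(-p_j\int_0^\infty(1-\cos(t/u))\,du\Big)=e^{-\pi p_j|t|/2}.
$$
Thus $(y_j)$ is distributed as $(\frac\pi2p_jc_j)$, and (\ref{gen}) coincides with (\ref{exact}).

Now let $d=\dim\Hs<\infty$ and let $\mu$ be arbitrary. Choose Borel maps $f_m:\St(\Hs)\to\St(\Hs)$ with finite range such that $\|f_m(\rho)-\rho\|_1\leq1/m$. By uniform continuity of the entropy, $\chi(f_m(\mu))\to\chi(\mu)$. Let $Z^{(m)}$ be the series $Z$ with $\xi_k$ replaced by $f_m(\xi_k)$. The mean of $\|Z^{(m)}-Z\|_2^2$ over the signs is at most $m^{-2}\sum_k\Gamma_k^{-2}$, so $Z^{(m)}\to Z$ in probability. If $Y^{(m)}$ denotes the series $Z^{(m)}$ without its first term, then
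$$
0\leq\|Z^{(m)}\|_1-|z|\leq2\|Y^{(m)}\|_1
$$
and
$$
\E\|Y^{(m)}\|_1^{3/2}\leq d^{3/4}\,\E\Big(\sum_{k\geq2}\Gamma_k^{-2}\Big)^{3/4}\leq d^{3/4}\sum_{k\geq2}\E\,\Gamma_k^{-3/2}<\infty .
$$
Here we used that $\E\,\Gamma_k^{-3/2}$ is finite for $k\geq2$ and is $O(k^{-3/2})$. So the variables $\|Z^{(m)}\|_1-|z|$ are uniformly integrable, and (\ref{gen}) passes to the limit.

Finally, let $\dim\Hs=\infty$. By the previous step $\chi(\Pi_m(\mu))=\E W_m$, where
$$
W_m=\|P_mZP_m\|_1+|r_m|-|z|,\qquad r_m=\sum_k\frac{\theta_k}{\Gamma_k}\Tr(I-P_m)\xi_k .
$$
The sequence $W_m$ is nonnegative and nondecreasing, since channels contract the trace norm. The mean of $r_m^2$ over the signs tends to zero almost surely, so $r_m\to0$ in probability. Also $\|P_mZP_m\|_1\uparrow\|Z\|_1$. Hence $W_m\uparrow\|Z\|_1-|z|$ almost surely, and (\ref{gen}) follows from (\ref{approx}).
\end{proof}

\subsection{A two-sided metric estimate}

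\begin{definition}
The \emph{harmonic divergence} of a generalized ensemble $\mu$ with respect to a state $\sigma$ is
$$
R(\mu|\sigma)=\lim_{N\to\infty}\E\Big\|\sum_{k=1}^N\frac{\theta_k}{k}(\xi_k-\sigma)\Big\|_1\in[0,+\infty].
$$
We write $R(\mu)$ for $R(\mu|\av)$.
\end{definition}

By (\ref{kahane}) the expectation is nondecreasing in $N$. For $N=1$ it is twice the metric divergence $D(\mu|\sigma)$.

\begin{theorem}\label{t2}
Let $\mu$ be a generalized ensemble of states in $\St(\Hs)$, $\dim\Hs\leq\infty$. For any state $\sigma$
\begin{equation}\label{upper}
\chi(\mu)\leq R(\mu|\sigma)+7D(\mu|\sigma).
\end{equation}
Conversely, with $\eps=D(\mu|\av)$,
\begin{equation}\label{lower}
R(\mu)\leq\chi(\mu)+2g(\eps)+3\eps .
\end{equation}
In particular, $R(\mu)-6\leq\chi(\mu)\leq R(\mu)+7$, and $\chi(\mu)$ is finite if and only if $R(\mu)$ is finite.
\end{theorem}

\begin{remark}
If $d=\dim\Hs<\infty$, the terms with $k>N$ contribute at most $\sqrt{d/N}$ to $R(\mu)$, because $\|\cdot\|_1\leq\sqrt d\,\|\cdot\|_2$ and $\E\|\xi_k-\av\|_2^2\leq1$. So the first $d$ terms give $R(\mu)$ to within $1$.
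\end{remark}

\begin{proof}[Proof of (\ref{upper})]
Write $D=D(\mu|\sigma)$. Let $Z_N$ and $z_N$ be the sums of the first $N+1$ terms of $Z$ and $z$. The trace norm is lower semicontinuous with respect to $\|\cdot\|_2$, and $\|Z_N\|_1\geq|z_N|$. So Proposition \ref{p1} and Fatou's lemma give
\begin{equation}\label{fatou}
\chi(\mu)\leq\liminf_{N\to\infty}\E\left[\,\|Z_N\|_1-|z_N|\,\right].
\end{equation}
Subtracting $z_N\xi_1$ from $Z_N$ removes both its trace and its only nonintegrable term:
$$
\|Z_N\|_1-|z_N|\leq\|Z_N-z_N\xi_1\|_1=\Big\|\sum_{k=1}^N\frac{\theta_{k+1}}{\Gamma_{k+1}}\,v_k\Big\|_1,\qquad v_k=\xi_{k+1}-\xi_1 .
$$

Write $1/\Gamma_{k+1}=a_k+b_k$, where $a_k=\min\{1/\Gamma_{k+1},1/k\}$. Applying (\ref{kahane}) for fixed $(\Gamma_k)$ and $(\xi_k)$, we get
\begin{align*}
\E\Big\|\sum_{k=1}^N\theta_{k+1}a_kv_k\Big\|_1&\leq\E\Big\|\sum_{k=1}^N\frac{\theta_{k+1}}{k}v_k\Big\|_1\\
&\leq R(\mu|\sigma)+\E\Big|\sum_{k=1}^N\frac{\theta_{k+1}}{k}\Big|\;\E\|\xi_1-\sigma\|_1\leq R(\mu|\sigma)+\frac{2\pi}{\sqrt6}D .
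\end{align*}
The variable $\Gamma_{k+1}$ has the density $u^ke^{-u}/k!$. By Stirling's inequality,
$$
\E b_k=\int_0^k\Big(\frac1u-\frac1k\Big)\frac{u^ke^{-u}}{k!}\,du=\frac{k^ke^{-k}}{k\cdot k!}\leq\frac{k^{-3/2}}{\sqrt{2\pi}},
$$
so that $\sum_k\E b_k<1.05$. Since $b_k$ and $v_k$ are independent and $\E\|v_k\|_1\leq4D$, the terms with $b_k$ contribute at most $4.2D$. As $2\pi/\sqrt6+4.2<7$, inequality (\ref{upper}) follows from (\ref{fatou}).
\end{proof}

\begin{proof}[Proof of (\ref{lower})]
Fix $N$ and put $Y=\sum_{k=1}^Nk^{-1}\theta_k(\xi_k-\av)$. We must bound $\E\|Y\|_1$ by the right hand side of (\ref{lower}). The channels $\Pi_m$ increase neither $\chi$ nor $\eps$, so by (\ref{approx}) we may assume that $\dim\Hs<\infty$. We may also assume that $\eps>0$. Note that $\eps\leq1$.

For $t\geq0$ let
$$
e_\pm(t)=\int\Tr\,[\pm(\rho-\av)-t\av\,]_+\,\mu(d\rho),\qquad e=e_++e_- .
$$
These functions are continuous and nonincreasing, $e_\pm(0)=\eps$, and $e_-(t)=0$ for $t\geq1$. By (\ref{frenkel}),
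\begin{equation}\label{eplus}
\int_0^\infty\frac{e_+(t)}{1+t}\,dt\leq\chi(\mu)<\infty .
\end{equation}
In particular $e(t)\to0$ as $t\to\infty$.

Let $U=\mathrm{sign}\,Y$ and $\Lambda_k=\E[\,\theta_kU\,|\,\xi_k]$. The $\Lambda_k$ are Hermitian contractions, and
\begin{equation}\label{dual}
\E\|Y\|_1=\E\,\Tr\,YU=\sum_{k=1}^N\frac1k\,\E\,\Tr(\xi_k-\av)\Lambda_k .
\end{equation}
For $V=\sum_k\theta_k\Lambda_k$ we have $\E\,UV=\E\,VU=\E\,V^2=\sum_k\E\Lambda_k^2$. Hence $\E(U-V)^2\geq0$ gives the operator Bessel inequality, familiar from the noncommutative Khintchine inequality \cite{LP}:
\begin{equation}\label{bessel}
\sum_{k=1}^N\E\Lambda_k^2\leq\E\,U^2\leq I .
\end{equation}

For a Hermitian contraction $\Lambda$, let $Q_u^\pm$ be the spectral projector of $\pm\Lambda$ corresponding to $(u,\infty)$. Then $\Lambda=\int_0^1(Q^+_u-Q^-_u)\,du$ and $\Lambda^2=\int_0^12u(Q^+_u+Q^-_u)\,du$. So, for any $a>0$ and any state $\rho$,
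\begin{align*}
\Tr(\rho-\av)\Lambda-\frac a2\Tr\,\av\Lambda^2&=\sum_\pm\int_0^1\Tr\,(\pm(\rho-\av)-au\av)\,Q_u^\pm\,du\\
&\leq\sum_\pm\int_0^1\Tr\,[\pm(\rho-\av)-au\av\,]_+\,du .
\end{align*}
Use this in the $k$-th term of (\ref{dual}) with $a=k\eps$. By (\ref{bessel}) we obtain
\begin{equation}\label{middle}
\E\|Y\|_1\leq\frac\eps2+\sum_{k\geq1}\frac1k\int_0^1e(k\eps u)\,du .
\end{equation}

Let $\nu$ be the measure on $(0,\infty)$ defined by $\nu((t,\infty))=e(t)$. Its total mass is $2\eps$, and the $k$-th integral in (\ref{middle}) equals $\int\min\{1,v/(k\eps)\}\,\nu(dv)$. For any $w>0$
$$
\sum_{k\geq1}\min\Big\{\frac1k,\frac{w}{k^2}\Big\}\leq1+\int_1^\infty\min\Big\{\frac1x,\frac{w}{x^2}\Big\}dx\leq2+\log_+w ,
$$
where $\log_+w=\max\{\log w,0\}$. Therefore
$$
\E\|Y\|_1\leq\frac{9\eps}2+\int\log_+\frac v\eps\;\nu(dv)=\frac{9\eps}2+\int_\eps^\infty\frac{e(t)}t\,dt .
$$
The contribution of $e_-$ to the last integral is at most $\eps\log(1/\eps)$. By (\ref{eplus}), the contribution of $e_+$ is at most
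$$
\chi(\mu)+\eps\int_\eps^\infty\frac{dt}{t(1+t)}=\chi(\mu)+\eps\log(1+1/\eps).
$$
Finally,
$$
\eps\log(1/\eps)+\eps\log(1+1/\eps)=2g(\eps)-(2+\eps)\log(1+\eps)\leq2g(\eps)-2\eps .
$$
This proves (\ref{lower}). The last assertion of the theorem follows from $2g(1)+3<6$.
\end{proof}

The next example shows that mixtures have to be taken into account: the distances between the states themselves do not determine $\chi$ even roughly.

\begin{example}\label{e1}
Let $n=2^m-1$ and $p_i=1/n$. The uniform distributions on the $n$ linear hyperplanes of $\mathbb{F}_2^m$, viewed as diagonal states, form an ensemble with $\chi\leq\log2$. The states $\frac12(|0\rangle\langle0|+|i\rangle\langle i|)$, $i=1,\dots,n$, form an ensemble with $\chi=\frac12\log n$. In both ensembles $\frac12\|\rho_i-\rho_j\|_1=\frac12$ for all $i\neq j$.
\end{example}

The error in Theorem \ref{t2} is $O(g(\eps))$. No function of the probabilities and of the distances between mixtures can have an error of smaller order.

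\begin{example}\label{e2}
Let $0<\delta<1$, $p_i=1/n$ and $P=\sum_{i=1}^n|i\rangle\langle i|$. Consider the states
$$
\rho_i=\delta|i\rangle\langle i|+(1-\delta)|0\rangle\langle0|,\qquad \rho_i'=\delta|i\rangle\langle i|+(1-\delta)P/n .
$$
The two families are translates of each other, so the distances between corresponding mixtures coincide. For both of them $\eps=\delta(1-1/n)$. However, as $n\to\infty$,
$$
\chi(\{p_i,\rho_i\})=\delta\log n,\qquad \chi(\{p_i,\rho'_i\})=\delta\log n-h_2(\delta)+o(1).
$$
\end{example}

Theorem \ref{t2} has a fully quantum counterpart. For a bipartite state $\omega_{AB}$ let $\Delta=\omega_{AB}-\omega_A\otimes\omega_B$ and $I(A\!:\!B)_\omega=H(\omega_{AB}\|\omega_A\otimes\omega_B)$. Let $A_1,\dots,A_N$ be copies of $A$. Denote by $\Delta^{(k)}$ the tensor product of $\Delta$ on $A_kB$ with the state $\omega_A$ on each of the other copies, and put
$$
R(A\!:\!B)_\omega=\lim_{N\to\infty}\E\Big\|\sum_{k=1}^N\frac{\theta_k}k\Delta^{(k)}\Big\|_1 .
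$$
For fixed $\omega_A$ this is a norm of the correlation operator $\Delta$.

\begin{proposition}\label{p2}
Let $\omega_{AB}$ be a state of a finite-dimensional system and $\eps=\frac12\|\Delta\|_1$. Then
$$
R(A\!:\!B)_\omega-2g(\eps)-3\eps\leq I(A\!:\!B)_\omega\leq R(A\!:\!B)_\omega+7\eps .
$$
\end{proposition}

\begin{proof}
We use the convex split construction of \cite{ADJ}. We may assume that $\omega_A$ and $\omega_B$ are invertible. On $A_1\dots A_nB$ consider the state $\sigma=\omega_A^{\otimes n}\otimes\omega_B$ and the uniform ensemble $\mu_n$ of the states $\sigma+\Delta^{(j)}$, $j=1,\dots,n$. Let $\av_n$ be its average state.

By H\"older's inequality, the Hilbertian norm $\|X\|_\sigma=\|\sigma^{-1/4}X\sigma^{-1/4}\|_2$ dominates the trace norm. The number $b=\|\Delta^{(j)}\|_\sigma$ does not depend on $j$ or $n$. The $\Delta^{(j)}$ are orthogonal for this norm, since $\Tr_A\Delta=0$. So $\|\av_n-\sigma\|_\sigma=b/\sqrt n$. The relative entropy does not exceed the sandwiched R\'enyi divergence of order $2$, which gives $H(\av_n\|\sigma)\leq\log(1+b^2/n)$. By Donald's identity \cite{OP},
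$$
\chi(\mu_n)=I(A\!:\!B)_\omega-H(\av_n\|\sigma)\to I(A\!:\!B)_\omega .
$$

Since $\|\av_n-\sigma\|_1\to0$, we have $D(\mu_n|\av_n)\to\eps$ and $R(\mu_n)-R(\mu_n|\sigma)\to0$. For fixed $N$, the first $N$ sampled indices are distinct with probability tending to $1$. The terms with $k>N$ contribute at most $b/\sqrt N$ to $R(\mu_n|\sigma)$, uniformly in $n$. Hence $R(\mu_n|\sigma)\to R(A\!:\!B)_\omega$. It remains to apply Theorem \ref{t2} to $\mu_n$ and let $n\to\infty$.
\end{proof}

\subsection{Comparison of ensembles}

The Holevo quantity is monotone under channels. The following theorem needs only a metric condition, and only on the convex hull of the ensemble. The map $T$ need not extend to a positive map.

\begin{theorem}\label{t3}
Let $K$ be a closed convex subset of $\St(\Hs)$ and $T:K\to\St(\Hs')$ an affine map. Assume that, for some $L>0$,
$$
\|T(\rho)-T(\sigma)\|_1\leq L\|\rho-\sigma\|_1\quad\textrm{for all }\rho,\sigma\in K.
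$$
Then for any generalized ensemble $\mu$ supported by $K$, with $\eps=D(\mu|\av)$,
$$
\chi(T(\mu))\leq L\left(\chi(\mu)+2g(\eps)+10\eps\right)\leq L\left(\chi(\mu)+13\right).
$$
\end{theorem}

\begin{proof}
Since $K$ is closed and convex, $\av\in K$. Since $T$ is continuous and affine, $T(\av)$ is the average state of $T(\mu)$. A finite real combination $\sum_ja_j\rho_j$ of points of $K$ with $\sum_ja_j=0$ is a multiple of the difference of two points of $K$. Hence
$$
\Big\|\sum_ja_jT(\rho_j)\Big\|_1\leq L\Big\|\sum_ja_j\rho_j\Big\|_1 .
$$
It follows that $R(T(\mu))\leq LR(\mu)$ and $D(T(\mu)|T(\av))\leq L\eps$. Now apply (\ref{upper}) to $T(\mu)$ and (\ref{lower}) to $\mu$.
\end{proof}

\begin{remark}
The factor $L$ is optimal. For $L\leq1$ the erasure map $\rho\mapsto L\rho\oplus(1-L)$ multiplies both the distances and the Holevo quantity by $L$. The inverses of these maps cover the case $L>1$. By Example \ref{e2}, the constant $13$ cannot be replaced by a number less than $\log2$.
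\end{remark}

Since positivity is not required, Theorem \ref{t3} applies to the inverse of a channel.

\begin{corollary}\label{reverse}
Let $\Phi$ be a channel and $K$ a closed convex set of input states. Assume that, for some $\kappa>0$ and $L>0$,
$$
\kappa\|\rho-\sigma\|_1\leq\|\Phi(\rho)-\Phi(\sigma)\|_1\leq L\|\rho-\sigma\|_1\quad\textrm{for all }\rho,\sigma\in K .
$$
Then for any generalized ensemble $\mu$ supported by $K$
$$
\kappa\chi(\mu)-13\leq\chi(\Phi(\mu))\leq L(\chi(\mu)+13).
$$
\end{corollary}

\begin{proof}
The set $\Phi(K)$ is convex. It is also closed, being a bi-Lipschitz image of a complete set. Apply Theorem \ref{t3} to the restriction of $\Phi$ to $K$ and to its inverse, which is $\kappa^{-1}$-Lipschitz.
\end{proof}

If $K$ is the whole state space of a finite-dimensional system, the right inequality holds without the additive term by \cite{HT}. The left one may be compared with the result of \cite{BGSW}: a non-unitary channel whose output dimension does not exceed its input dimension admits no purely multiplicative reverse inequality for the relative entropy.

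\section{Estimates for the Holevo capacity}

\subsection{Channels without constraints}

The Holevo capacity of a channel $\Phi:A\to B$ is $C_\chi(\Phi)=\sup_\mu\chi(\Phi(\mu))$, where the supremum is over finite input ensembles. Let $K_\Phi=\Phi(\St(\Hs_A))$ be the output set. For a convex set $K$ of states put
$$
R(K)=\sup\{R(\mu):\ \mu\textrm{ is a finite ensemble of states in }K\}.
$$
This number depends only on the convex structure and the metric of $K$. The following counterpart of (\ref{shir}) is two-sided and contains no dimension.

\begin{proposition}\label{p3}
Let $\Phi$ be a channel between finite- or infinite-dimensional systems, and let $\upsilon=\frac12\sup_{\rho,\sigma\in K_\Phi}\|\rho-\sigma\|_1$. Then
$$
R(K_\Phi)-2g(\upsilon)-3\upsilon\leq C_\chi(\Phi)\leq R(K_\Phi)+7\upsilon .
$$
In particular, $C_\chi(\Phi)$ is finite if and only if $R(K_\Phi)$ is finite.
\end{proposition}

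\begin{proof}
The finite ensembles in $K_\Phi$ are exactly the images of finite input ensembles. Each of them has $D(\mu|\av)\leq\upsilon$, because $\av\in K_\Phi$. So it suffices to take the supremum in Theorem \ref{t2}.
\end{proof}

\begin{corollary}\label{isom}
Let $\Phi$ and $\Psi$ be channels.

\emph{A)} If there is an affine $L$-Lipschitz map of $K_\Phi$ onto $K_\Psi$, where $L>0$, then $C_\chi(\Psi)\leq L(C_\chi(\Phi)+13)$.

\emph{B)} If both channels are finite-dimensional, and $K_\Phi$ and $K_\Psi$ are isometric as metric spaces with the trace distance, then $|C_\chi(\Phi)-C_\chi(\Psi)|\leq13$.
\end{corollary}

\begin{proof}
A) Any finite ensemble in $K_\Psi$ is the image of a finite ensemble in $K_\Phi$. Apply Theorem \ref{t3} on the convex hull of the latter.

B) By Mankiewicz's theorem \cite{Man}, a surjective isometry between closed convex sets with nonempty interior in real normed spaces is affine. The sets $K_\Phi$ and $K_\Psi$ are compact and have nonempty interior in their affine hulls. So part A applies in both directions with $L=1$.
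\end{proof}

\begin{remark}
Proposition \ref{p3} has no analogue for the classical capacity with entangled codewords. There are channels with arbitrarily small Holevo capacity and arbitrarily large classical capacity \cite[Corollary 1.3]{Wang}. Up to closure, the output set of such a channel is also that of a classical-quantum channel with a countable alphabet, for which the two capacities coincide.
\end{remark}

\subsection{Continuity bounds and energy constraints}

The harmonic divergence satisfies the triangle inequality. Combining this with the Alicki--Fannes--Winter method \cite{Win}, as it is used in \cite{Sh1}, we obtain a continuity bound in which the input Holevo quantity takes the place of the logarithm of the dimension.

For channels $\Phi,\Psi:A\to B$ put
$$
\delta=\tfrac12\sup_\rho\|\Phi(\rho)-\Psi(\rho)\|_1,\qquad L=\sup_{\rho\neq\sigma}\frac{\|(\Phi-\Psi)(\rho-\sigma)\|_1}{\|\rho-\sigma\|_1}.
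$$
The suprema are over states of $A$ alone, without an ancilla. The Jordan decomposition of $\rho-\sigma$ shows that $L\leq2\delta$.

\begin{proposition}\label{p4}
For channels $\Phi,\Psi$ between finite- or infinite-dimensional systems and any finite input ensemble $\mu$,
$$
|\chi(\Phi(\mu))-\chi(\Psi(\mu))|\leq L\chi(\mu)+25\delta+g(\delta).
$$
\end{proposition}

\begin{proof}
Let $\mu=\{p_i,\rho_i\}$ and $\Delta_i=\Phi(\rho_i)-\Psi(\rho_i)$. We may assume that $\delta>0$. Fix a state $\omega$ of $B$ and define the ensembles $\mu_\pm=\{p_i,\tau_i^\pm\}$ by
$$
\tau_i^\pm=\delta^{-1}[\Delta_i]_\pm+\left(1-\frac{\|\Delta_i\|_1}{2\delta}\right)\omega .
$$
Then $\Phi(\rho_i)+\delta\tau_i^-=\Psi(\rho_i)+\delta\tau_i^+$. Dividing these operators by $1+\delta$, we get an ensemble $\mu_*$ with the probabilities $p_i$. It satisfies
$$
\chi(\Phi(\mu))+\delta\chi(\mu_-)-g(\delta)\leq(1+\delta)\chi(\mu_*)\leq\chi(\Psi(\mu))+\delta\chi(\mu_+).
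$$
The right inequality is the joint convexity of the relative entropy. In finite dimensions the left one follows from
$$
0\leq H(\lambda\rho+(1-\lambda)\sigma)-\lambda H(\rho)-(1-\lambda)H(\sigma)\leq h_2(\lambda),
$$
and it extends to infinite dimensions by (\ref{approx}).

Sample the same labels for $\mu$, $\mu_+$ and $\mu_-$. Since $\delta(\tau_i^+-\tau_i^-)=(\Phi-\Psi)(\rho_i)$, the triangle inequality gives $\delta(R(\mu_+)-R(\mu_-))\leq LR(\mu)$. By Theorem \ref{t2},
\begin{align*}
\chi(\Phi(\mu))-\chi(\Psi(\mu))&\leq\delta\left(R(\mu_+)-R(\mu_-)+13\right)+g(\delta)\\
&\leq L(\chi(\mu)+6)+13\delta+g(\delta).
\end{align*}
It remains to use $L\leq2\delta$ and to exchange $\Phi$ and $\Psi$.
\end{proof}

The coefficient of $\chi(\mu)$ is optimal. Indeed, for erasure channels with erasure probabilities $p$ and $q$ we have $L=\delta=|p-q|$, and the left hand side equals $|p-q|\chi(\mu)$.

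Let $H_A$ be the Hamiltonian of the system $A$, and let $E$ be such that some state satisfies $\Tr H_A\rho\leq E$. The constrained capacity $C_\chi(\Phi,H_A,E)$ is the supremum of $\chi(\Phi(\mu))$ over finite input ensembles with $\Tr H_A\av\leq E$. Denote by $R(\Phi,H_A,E)$ the supremum of $R(\Phi(\mu))$ over the same ensembles. Each of them satisfies
$$
\chi(\mu)\leq F_{H_A}(E)\doteq\sup_{\Tr H_A\rho\leq E}H(\rho).
$$
So Theorem \ref{t2} and Proposition \ref{p4} imply the following.

\begin{corollary}
For any channel $\Phi:A\to B$,
$$
R(\Phi,H_A,E)-6\leq C_\chi(\Phi,H_A,E)\leq R(\Phi,H_A,E)+7 .
$$
If $F_{H_A}(E)<\infty$, then for any two channels $\Phi,\Psi:A\to B$, with $L$ and $\delta$ defined above,
$$
|C_\chi(\Phi,H_A,E)-C_\chi(\Psi,H_A,E)|\leq LF_{H_A}(E)+25\delta+g(\delta).
$$
\end{corollary}

Unlike \cite[Proposition 4]{Sh1}, these bounds need no assumption on the output system or the output energy. The second one complements the bounds of \cite{Sh3}, which are stated in terms of the energy-constrained Bures distance between the channels.

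\end{document}
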